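# A Logarithmic Dimension Barrier for Sample Empirical Likelihood in Design-based Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sample empirical likelihood theory of Zhao, Haziza and Wu (2022) covers quantile regression under general sampling designs when the number $p$ of coefficients is fixed. We determine how fast $p$ may grow with the sample size $n$, in the range $2\le p\le n^{c_0}$ for a small constant $c_0$. Suppose that the population follows a regular linear quantile model with sub-Gaussian covariates, and that the design has bounded relative weights and bounded design effects. The usual linearization of the estimator then holds when $p=o(\log n)$, with standardized remainder $O_p(n^{-1/(2p+2)})$. Neither the threshold nor the rate can be improved. For Gaussian covariates, sampling fractions up to one half and any fixed $k$, we construct informative designs that have exactly the inclusion probabilities of simple random sampling up to order $k$. Their Horvitz–Thompson means of bounded variables behave as under simple random sampling, yet the linearization fails once $p$ is of order $\log n$. If $p/\log n\to\infty$, the likelihood ratio test for one coefficient rejects a true hypothesis with probability tending to one. Smoothing the estimating function removes the barrier.

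*Key words and phrases:* Bahadur representation, Design effect, Diverging number of parameters, Higher order inclusion probabilities, Non-differentiable estimating functions, Oracle property.

## 1. Introduction

General methods for survey data are usually justified without a full description of the sampling design. One assumes instead that Horvitz–Thompson estimators have variances of the usual order and are asymptotically normal. A linearization then carries these properties over to the estimator of interest. Since survey files contain many potential covariates, it matters how many parameters this argument can accommodate.

The sample empirical likelihood (SEL) was introduced by Chen and Kim (2014), and related formulations were developed by Berger and De La Riva Torres (2016) and Oguz-Alper and Berger (2016). Zhao, Haziza and Wu (2022) established asymptotic normality, likelihood ratio tests and an oracle property under general designs. Their theory treats smooth and non-differentiable estimating functions together, with quantile regression as the leading example. It keeps the dimension fixed, as does the earlier work on non-smooth survey estimators by Francisco and Fuller (1991) and Wang and Opsomer (2011).

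For independent observations, the fixed dimension is only a convenience. Up to logarithms, the standardized remainder of a regression quantile has the order $n^{-1/4}$ of Bahadur (1966) in every fixed dimension. Asymptotic normality persists when $p$ grows as a power of $n$ (He and Shao, 2000; Belloni et al., 2019). One might therefore expect the design-based theory to extend to polynomially many covariates.

Some limits of general design conditions are already known. Boistard, Lopuhaä and Ruiz-Gazen (2017) used inclusion probabilities up to order four, together with a central limit theorem for means, to obtain functional limit theorems on the real line. Han (2026) corrected the uniform limit theorems of Han and Wellner (2021). Building on a counterexample in arXiv:2612.07735, he also gave designs under which the empirical process has normal finite-dimensional limits but is not tight. Those designs have unbounded design effects. Chen (2026) constructed designs with the first and second order inclusion probabilities of simple random sampling without replacement (SRS) under which the sample total is not asymptotically normal. Neither example addresses what happens when the inclusion probabilities and the central limit theorem are both those of SRS.

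This paper shows that, for quantile regression, the extension stops at $p\asymp\log n$. Under the conditions stated in Sections 2 and 3, we obtain four results.

(i) If $p=o(\log n)$, the SEL estimator and the ratio statistic for a linear contrast have their usual expansions under every design with bounded relative weights and design effects. The remainder of the estimator is $O_p(n^{-1/(2p+2)})$.

(ii) For Gaussian covariates, this rate is attained by designs with the first and second order inclusion probabilities of SRS.

(iii) For Gaussian covariates and $p$ at least of order $\log n$, the expansion of the estimator can fail. Matching SRS to any fixed order does not prevent this, even when the central limit theorem for means also holds.

(iv) With a smoothed estimating function, the expansion of the estimator holds under all the designs in (i) for $p$ up to a small power of $n$.

Smooth and non-differentiable estimating functions thus share a theory in fixed dimension, but tolerate exponentially different numbers of covariates.

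Section 2 gives the setting and the upper bound. Section 3 presents the lower bounds and their consequence for the oracle property. Smoothing is treated in Section 4, and Section 5 contains additional remarks. All proofs are in the Supplementary Material that follows.

## 2. Sample Empirical Likelihood with a Growing Number of Covariates

### 2.1. Setting and regularity conditions

Let $\mathcal F_N=\{(X_i,Y_i):1\le i\le N\}$ be a finite population with $X_i\in\mathbb R^p$. A sample $\mathcal S$ is drawn with inclusion probabilities $\pi_i$ and expected size $n=\sum_i\pi_i$. The design may depend on $\mathcal F_N$. We let $n\to\infty$, with $N$ and $p$ depending on $n$. The $j$th coordinate of a vector $x$ is $x_{[j]}$, and $e_j$ is the $j$th unit vector.

Put $L=p\log n$. We write $\tilde O_p(a_n)$ for $O_p(a_nL^C)$ with an absolute exponent $C$, and use $\tilde O$ similarly. **Throughout the paper, $2\le p\le n^{c_0}$.** The absolute constant $c_0>0$ is chosen so that the finitely many factors $L^C$ in the proofs are $o(n^{1/100})$.

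Fix a quantile level $\gamma\in(0,1)$ and a constant $K$.

**A1.** The $(X_i,Y_i)$ are independent copies of $(X,Y)$, where $Y=X^{\mathrm T}\theta_0+\varepsilon$. For all unit vectors $v$, $E\exp\{(v^{\mathrm T}X)^2/K\}\le2$ and $E(v^{\mathrm T}X)^2\ge1/K$.

**A2.** $\mathrm P(\varepsilon<0\mid X)=\gamma$. The conditional density of $\varepsilon$ satisfies $f(t\mid X)\le K$, $f(0\mid X)\ge1/K$ and $|f(t\mid X)-f(0\mid X)|\le K|t|$.

**A3.** $1/K\le N\pi_i/n\le K$ for all $i$, and for all real $a_1,\dots,a_N$,
$$\operatorname{Var}\Big(\frac1N\sum_{i\in\mathcal S}\frac{a_i}{\pi_i}\,\Big|\,\mathcal F_N\Big)\le\frac K{nN}\sum_{i=1}^Na_i^2 .$$

Condition A3 bounds the design effect and involves inclusion probabilities of orders one and two only. SRS satisfies it with $K=2$.

Probabilities refer to the model and the design jointly. By Markov's inequality, $\mathrm P(B_n)\to0$ is equivalent to $\mathrm P(B_n\mid\mathcal F_N)\to0$ in probability. The stochastic orders below therefore also hold in the design-based sense, for populations of high model probability.

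Let $g_i(\theta)=X_i\{I(Y_i<X_i^{\mathrm T}\theta)-\gamma\}$, and let the census parameter $\theta_N$ minimize the population check loss. Define
$$\hat U_N(\theta)=\frac1N\sum_{i\in\mathcal S}\pi_i^{-1}g_i(\theta),\qquad l_n(\theta)=\sup_\lambda\sum_{i\in\mathcal S}\log\{1+\lambda^{\mathrm T}\pi_i^{-1}g_i(\theta)\},$$
where the supremum is over those $\lambda$ for which the logarithms are defined. The estimator $\hat\theta_{SEL}$ is any minimizer of $l_n$ over $\mathbb R^p$. Put
$$\Gamma=E\{f(0\mid X)XX^{\mathrm T}\},\qquad W=\frac n{N^2}\sum_{i=1}^N\pi_i^{-1}g_i(\theta_N)g_i(\theta_N)^{\mathrm T}.$$

### 2.2. Point estimation and likelihood ratio tests

We study the standardized linearization remainder
$$R_n=\sqrt n\,\{\hat\theta_{SEL}-\theta_N+\Gamma^{-1}\hat U_N(\theta_N)\}.$$
For a nonrandom unit vector $a$, the SEL ratio statistic for a true hypothesis on $a^{\mathrm T}\theta_N$ is
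$$T_n(a)=2\Big\{\min_{\theta:\,a^{\mathrm T}\theta=a^{\mathrm T}\theta_N}l_n(\theta)-l_n(\hat\theta_{SEL})\Big\}.$$
Let $\rho_n=n^{-1/(2p+2)}$, so that $\rho_n\to0$ if and only if $p=o(\log n)$.

**Theorem 1.** *Suppose that A1–A3 hold and $p=o(\log n)$. Then*

*(i) $\|R_n\|=O_p(\rho_n)$;*

*(ii) $T_n(a)=n\{a^{\mathrm T}\Gamma^{-1}\hat U_N(\theta_N)\}^2/(a^{\mathrm T}\Gamma^{-1}W\Gamma^{-1}a)+o_p(1)$.*

A central limit theorem for the scalar $a^{\mathrm T}\Gamma^{-1}\hat U_N(\theta_N)$ therefore gives the normal and scaled chi-square limits of Zhao, Haziza and Wu (2022) throughout this range of $p$.

## 3. Lower Bounds and the Oracle Property

The lower bounds hold in a standard regression model.

**A4.** Conditions A1 and A2 hold with $X_{[1]}=1$ and $X_{[2]},\dots,X_{[p]}$ independent $N(0,1)$. The error $\varepsilon$ is independent of $X$ and has a fixed density $f$, scaled so that $f(0)=1$. Also, $N\ge2n$.

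Under A4, $\Gamma=I_p$. We say that a design *matches SRS to order $k$* if it has fixed size $n$ and, for every population, its inclusion probabilities of orders $1,\dots,k$ equal those of SRS. For $k\ge2$, such a design satisfies A3.

We call a sequence of designs *linearly equivalent to SRS* if $\mathcal S$ can be coupled with a simple random sample $\mathcal S^0$ so that
$$n^{-1/2}\Big(\sum_{i\in\mathcal S}a_i-\sum_{i\in\mathcal S^0}a_i\Big)=o_p(1)$$
for every uniformly bounded array $a_i=a_i(\mathcal F_N)$. Such designs inherit the root-$n$ central limit theorems of SRS for bounded variables.

**Theorem 2.** *Suppose that A4 holds. For every $\eta>0$ there are a constant $c>0$ and designs, matching SRS to order two and linearly equivalent to SRS, such that*
$$\liminf_{n\to\infty}\mathrm P(|R_{n[2]}|\ge c\rho_n)\ge1-\eta .$$

Thus $\rho_n$ is the exact worst-case order, both for each fixed $p\ge2$ and for growing $p=o(\log n)$. The next theorem shows that no fixed number of higher order conditions moves the threshold.

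**Theorem 3.** *Suppose that A4 holds, $k\ge2$ is fixed and $p\ge6k+7$. Put*
$$b_n=\{n^{2(k+1)/(p-1)}-1\}^{-1/2}.$$
*There are designs, matching SRS to order $k$ and linearly equivalent to SRS, with the following properties.*

*(i) For a constant $c_*>0$ depending only on $\gamma$, and a fair random sign $\sigma$ independent of $\mathcal F_N$,*
$$\|R_n+\sigma c_*b_ne_2\|=o_p(b_n).$$

*(ii) If $n/N\to0$, then $\sqrt n\,\hat U_N(\theta_N)_{[2]}$ converges in distribution to $N(0,\gamma(1-\gamma))$ and is asymptotically independent of $\sigma$.*

*(iii) If $p/\log n\to\infty$, there is a constant $c>0$ such that, with probability tending to one,*
$$|\hat\theta_{SEL[2]}-\theta_{N[2]}|\ge c\sqrt{\frac p{n\log n}},\qquad T_n(e_2)\ge\frac{cp}{\log n}.$$

In case (iii), root-$n$ consistency of a single coefficient is lost, and the test has asymptotic size one for any bounded critical value. Variance estimation is not the cause, since every Horvitz–Thompson variance is exactly that of SRS.

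If $n/N\to0$ and $p/\log n\to\tau\in(0,\infty)$, parts (i) and (ii) show that $\sqrt n(\hat\theta_{SEL[2]}-\theta_{N[2]})$ has the limit law
$$\tfrac12N(-b,\gamma(1-\gamma))+\tfrac12N(b,\gamma(1-\gamma)),\qquad b=c_*\{e^{2(k+1)/\tau}-1\}^{-1/2}.\tag{3.1}$$

**Corollary 1.** *Suppose that A4 holds, $n/N\to0$ and $k\ge2$ is fixed. Consider all sequences of designs that match SRS to order $k$ and under which $\sqrt n\,\hat U_N(\theta_N)_{[2]}$ converges in distribution to $N(0,\gamma(1-\gamma))$. Then $\sqrt n(\hat\theta_{SEL[2]}-\theta_{N[2]})$ has this same limit under all of them if and only if $p=o(\log n)$.*

The idea of the construction is as follows. Units far from the true regression hyperplane are sampled at random, and they nearly determine the fitted hyperplane. The design then tilts the selection of about $\sqrt n/\omega$ units in a thin slab around this predicted hyperplane, which moves the estimator by about $1/\omega$ standard errors. For large $\omega$, the slab has about $\omega^p$ distinguishable positions. Its effect on the design effect of any fixed variable is therefore of order $\sqrt n/\omega^{p+1}$, and this can be cancelled exactly once it is small.

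Theorem 3 also limits the oracle property. Take every coordinate of $\theta_0$ equal to one. The SCAD penalty, with tuning parameter tending to zero, is eventually constant on the ball of radius $1/2$ around $\theta_0$. With probability tending to one, the penalized and unpenalized SEL criteria then have the same minimizers on that ball. These minimizers select the correct model, but they obey Theorem 3. Hence the normality assertion in Theorem 4(ii) of Zhao, Haziza and Wu (2022) does not extend, over this class of designs, to order $\log n$ nonzero coefficients.

## 4. Practical Implementations

The barrier belongs to the estimator and can be avoided by smoothing. Let $H_0$ be a distribution function with a symmetric, continuously differentiable density supported on $[-1,1]$. Replace $g_i(\theta)$ in $l_n$ by
$$X_i\big[H_0\{n^{1/3}(X_i^{\mathrm T}\theta-Y_i)\}-\gamma\big],$$
and call the resulting estimator $\hat\theta^\sharp$. For independent data, smoothed empirical likelihood for quantiles is due to Chen and Hall (1993), and its regression version to Whang (2006).

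**Theorem 4.** *Suppose that A1–A3 hold. With $\theta_N$ and $\hat U_N$ unchanged, and over the whole range $2\le p\le n^{c_0}$,*
$$\sqrt n\,\|\hat\theta^\sharp-\theta_N+\Gamma^{-1}\hat U_N(\theta_N)\|=\tilde O_p(n^{-1/6})=o_p(1).$$

The smoothed estimator has the same target and the same linear term as the original one. It needs no further design information.

## 5. Additional Remarks

The designs in Section 3 are informative and deliberately unfavourable. They show what cannot be deduced from low order inclusion probabilities and a central limit theorem. They do not suggest that familiar designs behave in this way. Under SRS, for example, Lemmas 1 and 2 below give $\|R_n\|=\tilde O_p(n^{-1/4})$. Still, the guarantee under A3 alone is weak at moderate dimensions. The application in Zhao, Haziza and Wu (2022) has $n=901$ and $p=12$, for which $\rho_n\approx0.77$ while $n^{-1/4}\approx0.18$.

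We have considered just-identified linear quantile regression only. For $k\ge3$ we have found the dimension threshold, but not the exact remainder for fixed $p$. We have also not determined the worst-case size of the test when $p\asymp\log n$.

## Supplementary Material

### S1. Preliminaries

Constants $c,C>0$ may change from line to line. They do not depend on $n$, $N$, $p$, the design, or the frequency $\omega$ introduced below.

Put $u=\sqrt n\,\varepsilon$ and $h=\sqrt n(\theta-\theta_0)$, and let $\hat h$ and $h_N$ correspond to $\hat\theta_{SEL}$ and $\theta_N$. Represent a unit by $w=(X,u)$. Let $P$ be its law and $P_N$ the empirical measure of the population. Define
$$d_i=\frac n{N\pi_i},\qquad Q=\frac1n\sum_{i\in\mathcal S}d_i\delta_{w_i},\qquad g_h(w)=X\{I(u<X^{\mathrm T}h)-\gamma\}.$$
Write $G(h)=\sqrt n\,Qg_h=\sqrt n\,\hat U_N(\theta)$ and $G_N(h)=\sqrt n\,P_Ng_h$.

By A3 and $N\ge n$, every fixed square integrable function $a$ satisfies
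$$E(Qa)=Pa,\qquad nE\{(Q-P)a\}^2\le(K+1)Pa^2.\tag{S1}$$
In particular, $\|G(0)\|=O_p(\sqrt p)$, and likewise for $G_N(0)$. The conditional density of $u$ is at most $K/\sqrt n$, the eigenvalues of $\Gamma$ lie in $[c,C]$, and
$$\|\sqrt n\,Pg_h-\Gamma h\|\le C\|h\|^2/\sqrt n.\tag{S2}$$
A $1/2$-net of the unit sphere with at most $5^p$ points gives
$$E\exp\{\|X\|^2/(4K)\}\le2\cdot5^p.\tag{S3}$$
Hence $\max_{i\in\mathcal S}\|X_i\|\le L$ and $\max_{i\le N}\|X_i\|\le p\log N$ with probability tending to one.

We use two standard tools. The first is the convexity argument familiar from Pollard (1991). Since $v^{\mathrm T}G(h^*+rv)$ is nondecreasing in $r$,
$$\inf_{\|h-h^*\|\ge r}\|G(h)\|\ \ge\ \inf_{\|v\|=1}v^{\mathrm T}G(h^*+rv),\tag{S4}$$
and the same holds for $G_N$. The second is the maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). If $P'_m$ is the empirical measure of $m$ independent draws from any law $P'$, then
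$$E\sup_h\big|\sqrt m\,(P'_m-P')\{a(w)I(u<X^{\mathrm T}h)\}\big|\le C(p\,P'a^2)^{1/2}.\tag{S5}$$

**Lemma 1.** *Suppose that A1–A3 hold. If $P_m$ is the empirical measure of $m\ge n$ independent draws from $P$, then*
$$\sup_{\|h\|\le L}\|\sqrt n\,P_m(g_h-g_0)-\Gamma h\|=\tilde O_p(n^{-1/4}).\tag{S6}$$
*Moreover, up to errors of order $\tilde O_p(n^{-1/4})$,*
$$h_N=-\Gamma^{-1}G_N(0),\qquad G(h_N)=G(0)+\Gamma h_N,\qquad R_n=\hat h+\Gamma^{-1}G(0).\tag{S7}$$

*Proof.* For $\|h\|\le L$, the function $g_h-g_0$ vanishes unless $|u|\le L\|X\|$. Apply (S5) with $a=X_{[j]}I(|u|\le L\|X\|)$, for which $Pa^2=\tilde O(n^{-1/2})$, and use (S2). This proves (S6).

The errors have conditional densities, so almost surely no $\theta$ gives more than $p$ zero residuals. The subgradient condition at $\theta_N$ then yields
$$\|G_N(h_N)\|\le\sqrt n\,p\max_{i\le N}\|X_i\|/N=\tilde O_p(n^{-1/2}).$$
The first relation in (S7) follows from (S4) and (S6).

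Given $\mathcal F_N$ with $\|h_N\|\le L$, the vector $\sqrt n(Q-P_N)(g_{h_N}-g_0)$ has second moment at most $KP_N\{\|X\|^2I(|u|\le L\|X\|)\}=\tilde O_p(n^{-1/2})$. With (S6), this gives the second relation. The third follows because $R_n=\hat h-h_N+\Gamma^{-1}G(h_N)$. ∎

**Lemma 2.** *Suppose that A1–A3 hold, and put $\hat W(h)=n^{-1}\sum_{i\in\mathcal S}d_i^2g_h(w_i)g_h(w_i)^{\mathrm T}$. With probability tending to one, the eigenvalues of $\hat W(h)$ lie in $[c,C]$ for all $h$, and $l_n\ge cn^{2/5}$ wherever $\|G(h)\|>n^{1/5}$. Uniformly over the remaining $h$,*
$$2l_n=\{1+o_p(1)\}\,G(h)^{\mathrm T}\hat W(h)^{-1}G(h).$$
*Furthermore, $l_n(\hat\theta_{SEL})=o_p(1)$ and $\|G(\hat h)\|=\tilde O_p(n^{-1/2})$.*

*Proof.* The matrix $\hat W(h)$ lies between two constant multiples of $Q(XX^{\mathrm T})$. By (S1), $Q(XX^{\mathrm T})=E(XX^{\mathrm T})+O_p(p/\sqrt n)$. This gives the eigenvalue bounds.

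After rescaling $\lambda$, $l_n$ is the supremum of the concave function
$$\ell(t)=\sum_{i\in\mathcal S}\log\{1+n^{-1/2}d_it^{\mathrm T}g_h(w_i)\}.$$
Since $Ln^{-1/4}\to0$, we have, uniformly in $h$ and $\|t\|\le n^{1/4}$,
$$\ell(t)=t^{\mathrm T}G(h)-\tfrac12\{1+o_p(1)\}\,t^{\mathrm T}\hat W(h)t .$$
If $\|G(h)\|\le n^{1/5}$, then $\ell<0$ on the sphere $\|t\|=n^{1/4}$. The maximum is therefore inside the sphere, and the expansion follows. Otherwise, take $t=cn^{1/5}G(h)/\|G(h)\|$ to obtain the lower bound.

At a minimizer of the survey weighted check loss, the subgradient condition gives $\|G\|\le KpL/\sqrt n$ with probability tending to one. Thus $\min l_n=\tilde O_p(n^{-1})$, which implies the last two claims. ∎

### S2. Proof of Theorem 1

Call a smooth function $F$ *admissible* if $|F^{(j)}(t)|\le C4^j/(1+t^2)$ for all $j\ge0$. Fix $M\ge1$ and let $\mathcal B=\{h:\|h\|\le M\sqrt p\}$. In Lemma 3 and Step 1 below, constants may depend on $M$.

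**Lemma 3.** *Suppose that A1–A3 hold. Let $F$ be admissible, let $m(X)$ be a monomial of degree at most two, and let $\omega\ge1$. Then*
$$E\sup_{h\in\mathcal B}\big|\sqrt n(Q-P)\{m(X)F(\omega(X^{\mathrm T}h-u))\}\big|\le C^pn^{-1/4}\omega^{(p-1)/2}.$$

*Proof.* Denote the process by $\zeta(h)$. On an interval of length $1/\omega$, any smooth $\phi$ satisfies $\sup\phi^2\le2\omega\int(\phi^2+\omega^{-2}\phi'^2)$. Apply this in each coordinate on the grid cubes of side $1/\omega$ that meet $\mathcal B$. These cubes lie in the ball $\mathcal B'$ of radius $(M+1)\sqrt p$, whose volume is at most $\{2\pi e(M+1)^2\}^{p/2}$. Hence
$$\sup_{\mathcal B}\zeta^2\le(2\omega)^p\sum_{A\subset\{1,\dots,p\}}\omega^{-2|A|}\int_{\mathcal B'}(\partial_A\zeta)^2\,dh,$$
where $\partial_A$ differentiates once in each coordinate in $A$. By (S1) and the bound on the density of $u$,
$$\omega^{-2|A|}E(\partial_A\zeta)^2\le\frac C{\omega\sqrt n}E\Big\{m(X)^2\prod_{j\in A}16X_{[j]}^2\Big\}.$$
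Summed over $A$, the expressions in braces total
$$m(X)^2\prod_{j=1}^p(1+16X_{[j]}^2)\le(1+\|X\|^2)^2\Big(1+\frac{16\|X\|^2}p\Big)^p\le C^pe^{\|X\|^2/(4K)}.$$
By (S3), $E\sup_{\mathcal B}\zeta^2\le C^pn^{-1/2}\omega^{p-1}$. ∎

*Step 1: a uniform expansion.* Choose a probability density $\kappa$ whose Fourier transform is smooth and supported in $[-1,1]$. For instance, normalize the square of a real Schwartz function with spectrum in $[-1/2,1/2]$. Two integrations by parts give $|\kappa^{(j)}(t)|\le C2^j/(1+t^2)$.

Let $H$ be the distribution function of $\kappa$, and let $J$ be the convolution of $\kappa$ with $(1+t^2)^{-1}$. Then $\kappa$, $J$ and $H(2\,\cdot)-H$ are admissible, and
$$|I(t>0)-H(t)|\le C/(1+t^2)\le CJ(t).$$

Take $\omega=2^\nu$ with $\nu$ a positive integer, and write $y=X^{\mathrm T}h-u$. Then $g_h-g_0$ is $X$ times
$$\{I(y>0)-H(\omega y)\}+\sum_{l=0}^{\nu-1}\{H(2^{l+1}y)-H(2^ly)\}+\{H(y)-H(-u)\}+\{H(-u)-I(u<0)\}.$$
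We apply $\sqrt n(Q-P)$ to each of the four resulting terms and bound the expected supremum of the norm over $\mathcal B$. Powers of $p$ are absorbed into $C^p$.

For a unit vector $v$, the component of the first term along $v$ is bounded in absolute value by $a_{v,h}=C\{1+(v^{\mathrm T}X)^2\}J(\omega y)$. Since $Q$ is a positive measure, its contribution is at most
$$\sqrt n(Q+P)a_{v,h}=\sqrt n(Q-P)a_{v,h}+2\sqrt n\,Pa_{v,h}.$$
The last summand is at most $C/\omega$. Expanding $1+(v^{\mathrm T}X)^2$ into monomials and applying Lemma 3 bounds the other summand by $C^pn^{-1/4}\omega^{(p-1)/2}$, with the supremum over $v$ included.

The second term contributes at most $C^pn^{-1/4}\sum_{l<\nu}2^{l(p-1)/2}\le C^pn^{-1/4}\omega^{(p-1)/2}$, because $p\ge2$.

The third term equals $\int_0^1XX^{\mathrm T}h\,\kappa(tX^{\mathrm T}h-u)\,dt$. By Lemma 3 with $\omega=1$, it contributes at most $C^pn^{-1/4}$.

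The fourth term does not depend on $h$. By (S1), it contributes at most $C\sqrt p\,n^{-1/4}$.

Thus, for some constant $C_1\ge1$,
$$E\sup_{\mathcal B}\|\sqrt n(Q-P)(g_h-g_0)\|\le\omega^{-1}\{C+C_1^pn^{-1/4}\omega^{(p+1)/2}\}.$$
Since $\rho_n\to0$, we may choose $\omega=2^\nu$ between $1/(2C_1^2\rho_n)$ and $1/(C_1^2\rho_n)$. The expression in braces is then bounded. With (S2), we obtain
$$\sup_{h\in\mathcal B}\|G(h)-G(0)-\Gamma h\|=O_p(\rho_n).\tag{S8}$$

*Step 2: the estimator.* The point $h^*=-\Gamma^{-1}G(0)$ has norm at most $M\sqrt p/2$ with probability arbitrarily close to one when $M$ is large. By (S4), (S8) and Lemma 2, $\|\hat h-h^*\|=O_p(\rho_n)$. Since $\rho_n\ge n^{-1/6}$, part (i) follows from (S7).

*Step 3: the test.* Uniformly on $\mathcal B$, and with probability tending to one,
$$\|\hat W(h)-\hat W(h_N)\|\le CQ\{\|X\|^2I(|u|\le L\|X\|)\}=o_p(1).$$
Also $E\{\hat W(h_N)\mid\mathcal F_N\}=W$, and A3 gives $\|\hat W(h_N)-W\|=o_p(1)$. By Lemma 2, (S7) and (S8), uniformly on $\mathcal B$,
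$$\sqrt{2l_n}=\{1+o_p(1)\}\,\|W^{-1/2}\{G(h_N)+\Gamma(h-h_N)\}\|+o_p(1).$$
Subject to $a^{\mathrm T}(h-h_N)=0$, the norm on the right has minimum
$$|a^{\mathrm T}\Gamma^{-1}G(h_N)|\big/(a^{\mathrm T}\Gamma^{-1}W\Gamma^{-1}a)^{1/2}.$$
This is $O_p(1)$ by (S1) and (S7), and it is attained at a point of norm $O_p(\sqrt p)$.

For large $M$, with probability arbitrarily close to one, that point lies in $\mathcal B$. Moreover, (S4), (S8) and Lemma 2 give $l_n\ge cM^2$ outside $\mathcal B$, with $c$ independent of $M$. The constrained minimum of $l_n$ is therefore attained in $\mathcal B$. Since $l_n(\hat\theta_{SEL})=o_p(1)$, part (ii) follows. ∎

### S3. A tilted two-phase sample

Assume A4, and let $p^{-1/2}\le\omega\le n^{1/5}$.

Draw an ordered simple random sample of size $2n$ and arrange it in pairs $(w_i^+,w_i^-)$, $i=1,\dots,n$. Under the joint law, these are $2n$ independent draws from $P$. A sign vector $s\in\{-1,1\}^n$ selects the unit $w_i(s_i)=w_i^{\pm}$ from pair $i$, according as $s_i=\pm1$.

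Independent fair signs $s^0$ produce a simple random sample $\mathcal S^0$. Given the first phase, the inclusion of $k$ specified units depends on at most $k$ signs. Hence **any signs that are fair and $k$-wise independent, given the population and the first phase, produce a design matching SRS to order $k$**. We first tilt the signs, and then restore this property in Section S4.

Fix a smooth even function $\chi\ge0$, supported in $\{1\le|t|\le2\}$, with $\int|t|\chi(t)\,dt=1$. Put
$$\Psi(y)=\int e^{\mathrm ity}\chi(t)\,dt,\qquad\psi=\Psi'.$$
Then $\Psi$ is a real even Schwartz function, $\Psi(0)>0$, $|\Psi|\le1$ and $|\psi|\le1$. Define
$$\varphi_z(w)=\operatorname{sgn}(X_{[2]})\,\psi\{\omega(u-X^{\mathrm T}z)\}\,I(|u|\le L).$$
The oscillating ridge function here is a ridgelet in the sense of Candès (1999).

Call pair $i$ *inner* if $\min(|u_i^+|,|u_i^-|)\le L$, and *outer* otherwise. Let $\mathcal I$ be the set of inner pairs, and let $q=\mathrm P(1\in\mathcal I)\asymp L/\sqrt n$. The outer pairs predict the estimator through
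$$Z=-n^{-1/2}\sum_{i=1}^n\Big[g_0\{w_i(s_i^0)\}I(i\notin\mathcal I)-E\big(g_0\{w_i(s_i^0)\}I(i\notin\mathcal I)\big)\Big].$$
Let $\sigma$ be an independent fair sign. For outer pairs set $s_i=s_i^0$. For inner pairs draw the $s_i$ independently, given everything so far, with means
$$\sigma\{\varphi_Z(w_i^+)-\varphi_Z(w_i^-)\}/2 .$$

Write $G^s(h)=n^{-1/2}\sum_ig_h\{w_i(s_i)\}$, and write $G^0$ for the same sum with $s^0$. Since $Pg_0=0$, the vector $G^0(0)+Z$ is a centred sum of independent terms with second moment at most $pq$. Therefore
$$G^0(0)=-Z+\tilde O_p(n^{-1/4}),\qquad\|Z\|=O_p(\sqrt p).\tag{S9}$$

By the intermediate value theorem, there is a $\delta\in(0,1/2]$ with $\delta=\frac12E\{|X_{[2]}|\Psi(\delta X_{[2]})\}$.

**Lemma 4.** *Let $h^*=Z-\sigma\delta e_2/\omega$. For each fixed $r\in(0,1]$, with probability tending to one,*
$$\|G^s(h)\|\ge r/(4\omega)\quad\text{whenever}\quad\|h-h^*\|\ge r/\omega .$$

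*Proof.* Condition on $\mathcal I$, on $\sigma$, and on the outer pairs and their signs. Then $Z$ is fixed, and the inner pairs with their signs are independent and identically distributed. The difference $\varphi_Z(w^+)-\varphi_Z(w^-)$ vanishes on outer pairs. Hence, for $i\in\mathcal I$, the conditional mean of $g_h\{w_i(s_i)\}-g_h\{w_i(s_i^0)\}$ is $\sigma\operatorname{Cov}_P(\varphi_Z,g_h)/(2q)$.

Apply (S5) conditionally, with $a=X_{[j]}$, to each of the two sets of selected inner units. The conditional second moment of $a$ is at most two, because $X$ and $u$ are independent. Uniformly in $h$,
$$G^s(h)-G^0(h)=\frac{|\mathcal I|}{nq}\,\frac\sigma2\sqrt n\operatorname{Cov}_P(\varphi_Z,g_h)+\tilde O_p(n^{-1/4}).$$
Here $|\mathcal I|/(nq)=1+O_p(n^{-1/4})$ and $\sqrt n\,\|P(\varphi_Zg_h)\|=\tilde O(1)$. For $\|h\|\le L$, we also have $\sqrt n\,|P\varphi_Z|\,\|Pg_h\|=\tilde O(n^{-1/2})$. Combining these facts with (S6) and (S9) gives, uniformly in $\|h\|\le L$,
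$$G^s(h)=h-Z+\frac\sigma2\sqrt n\,P(\varphi_Zg_h)+\tilde O_p(n^{-1/4}).\tag{S10}$$

On $[-L,L]$, the density of $u$ is $n^{-1/2}\{1+O(L/\sqrt n)\}$. Up to an error $\tilde O(n^{-1/2})$, integration in $u$ therefore shows that $\sqrt n\,P(\varphi_zg_h)$ equals
$$\omega^{-1}E\Big(X\operatorname{sgn}(X_{[2]})\big[\Psi\{\omega([X^{\mathrm T}h]_L-X^{\mathrm T}z)\}-(1-\gamma)\Psi\{\omega(L+X^{\mathrm T}z)\}-\gamma\Psi\{\omega(L-X^{\mathrm T}z)\}\big]\Big),$$
where $[\,\cdot\,]_L$ denotes truncation to $[-L,L]$.

When $|X^{\mathrm T}h|$ and $|X^{\mathrm T}z|$ are both at most $L/2$, the square bracket equals $\Psi\{\omega X^{\mathrm T}(h-z)\}+O\{(\omega L)^{-2}\}$. The complementary event has probability at most $4(\|h\|^2+\|z\|^2)/L^2$, and the bracket is always bounded. Since $E(XX^{\mathrm T})=I_p$, Bessel's inequality gives $\|E(X\zeta)\|^2\le E\zeta^2$ for any scalar $\zeta$. Replacing the bracket by $\Psi\{\omega X^{\mathrm T}(h-z)\}$ thus changes the expectation by at most
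$$C\{(\omega L)^{-2}+(\|h\|+\|z\|)/L\}.$$

Take $z=Z$ and $h=Z+v/\omega$ with $\|v\|\le2$. Both have norm $O_p(\sqrt p)=o_p(L)$. Also $\omega L\to\infty$ and $\omega\tilde O_p(n^{-1/4})=o_p(1)$. Hence (S10) becomes, uniformly in $\|v\|\le2$,
$$\omega G^s(Z+v/\omega)=v+\sigma\Lambda(v)+o_p(1),\qquad\Lambda(v)=\tfrac12E\{X\operatorname{sgn}(X_{[2]})\Psi(X^{\mathrm T}v)\}.$$

By Bessel's inequality and $|\psi|\le1$, the map $\Lambda$ is Lipschitz with constant $1/2$. By symmetry, $\Lambda(\pm\delta e_2)=\delta e_2$. Thus $v+\sigma\Lambda(v)$ vanishes at $v^*=-\sigma\delta e_2$. For any unit vector $e$, its inner product with $e$ at the point $v^*+re$ is at least $r/2$. The lemma follows from (S4). ∎

### S4. Restoring the inclusion probabilities

Let $E'$ denote expectation given the population and the first phase. Put $c_1=\gamma(1-\gamma)/8$.

**Lemma 5.** *In each of the following cases there are signs $\tilde s$ that, given the population and the first phase, are fair and $k$-wise independent. They agree with $s^0$ on all outer pairs with probability tending to one.*

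*(a) If $k\ge2$ is fixed and $1+2c_1\omega^2=n^{2(k+1)/(p-1)}$, one can arrange that $\mathrm P(\tilde s=s)\to1$.*

*(b) If $k=2$, $\eta\in(0,1)$ and $\omega=K_1/\rho_n$ for a sufficiently large constant $K_1$, one can arrange that $\liminf\mathrm P(\tilde s=s)\ge1-\eta$.*

*Proof.* Put $m_i=\{g_0(w_i^-)-g_0(w_i^+)\}/2$. Then
$$Z=z_0+n^{-1/2}\sum_{i\notin\mathcal I}s_i^0m_i,$$
where $z_0$ depends only on $\mathcal I$ and the outer pairs. Also $E(m_im_i^{\mathrm T})=4c_1I_p$.

Let $\mathcal E$ be the event that all $\|X_i^\pm\|\le L$, that $|\mathcal I|\le2nq$, and that the eigenvalues of $n^{-1}\sum_{i\le n}m_im_i^{\mathrm T}$ lie in $[3c_1,5c_1]$. By (S3) and Chebyshev's inequality, $\mathrm P(\mathcal E)\to1$. On $\mathcal E$, for large $n$, deleting the inner pairs and at most $k$ others leaves all eigenvalues at least $2c_1$.

Recall that $0<\cos t\le e^{-t^2/2}$ for $|t|\le1$. On $\mathcal E$, for any set $B$ of at most $k$ outer pairs and any $\|\xi\|\le n^{1/3}$, it follows that
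$$\Big|E'\Big(e^{\mathrm i\xi^{\mathrm T}Z}\prod_{i\in B}s_i^0\Big)\Big|\le\prod_{i\notin\mathcal I\cup B}\cos(\xi^{\mathrm T}m_i/\sqrt n)\le e^{-c_1\|\xi\|^2}.\tag{S11}$$
All frequencies used below have norm at most $2k\omega L\le n^{1/3}$.

*Part (a).* For $T\subset\{1,\dots,n\}$ with $1\le|T|\le k$, put $c_T=E'\prod_{i\in T}s_i$ and $A=T\cap\mathcal I$. If $A$ is empty, then $c_T=0$. Otherwise,
$$c_T=E'\Big[\sigma^{|A|}\prod_{i\in T\setminus A}s_i^0\prod_{i\in A}\frac{\varphi_Z(w_i^+)-\varphi_Z(w_i^-)}2\Big].$$
Insert $\psi(y)=\int\mathrm it\chi(t)e^{\mathrm ity}\,dt$ and apply (S11). On $\mathcal E$,
$$|c_T|\le\beta_A:=2^{-|A|}\sum_\pm\int\exp\Big(-c_1\omega^2\Big\|\sum_{i\in A}t_iX_i^\pm\Big\|^2\Big)\prod_{i\in A}|t_i|\chi(t_i)\,dt_i,$$
where the sum runs over the choices of one unit from each pair in $A$.

For a fixed nonempty $A$, the last $p-1$ coordinates of $\sum_{i\in A}t_iX_i^\pm$ are independent centred normal variables with variance at least one. Thus
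$$E\beta_A\le(1+2c_1\omega^2)^{-(p-1)/2}=n^{-k-1}.$$
There are at most $(2n)^k$ choices of $A\subset T$. Hence $\Delta:=\sum_T|c_T|=O_p(1/n)$.

We now cancel these moments by the mixing device of Alon, Goldreich and Mansour (2003). With probability $1/(1+\Delta)$, set $\tilde s=s$. With probability $|c_T|/(1+\Delta)$, draw $\tilde s$ uniformly subject to $\prod_{i\in T}\tilde s_i=-\operatorname{sgn}(c_T)$. Under this last law, products over all nonempty sets other than $T$ have mean zero. Under the mixture, therefore, every product of between one and $k$ distinct signs has mean zero. This is equivalent to fairness and $k$-wise independence.

*Part (b).* Because $\sigma$ is fair, every $s_i$ has conditional mean zero, and $c_{ij}=E'(s_is_j)$ vanishes for $i\ne j$ unless both pairs are inner. We show that
$$\mathrm P\Big(\max_i\sum_{j\ne i}|c_{ij}|\le\eta/2\Big)\to1.\tag{S12}$$

Work on $\mathcal E$, and let $\Phi(\xi)=\prod_{i\notin\mathcal I}\cos(\xi^{\mathrm T}m_i/\sqrt n)$ for $\|\xi\|\le n^{1/3}$. The first two derivatives of $\log\Phi$ along a vector $y$ are bounded by $C\|\xi\|\|y\|$ and $C\|y\|^2$. With (S11), this gives
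$$|\partial_y^l\Phi(\xi)|\le C\|y\|^l(1+\|\xi\|^2)e^{-c_1\|\xi\|^2},\qquad l=0,1,2.\tag{S13}$$

Take first-phase units $w=(x,u)$ and $w'=(x',u')$ with $|u|,|u'|\le L$. Put $\bar u=u-x^{\mathrm T}z_0$ and $\bar u'=u'-x'^{\mathrm T}z_0$. Up to sign, $E'\{\varphi_Z(w)\varphi_Z(w')\}$ equals
$$\iint tt'\chi(t)\chi(t')\,e^{\mathrm i\omega(t\bar u-t'\bar u')}\,\Phi(\xi)\,dt\,dt',\qquad\xi=\omega(tx-t'x').$$
Substitute $t'=t+r$. For fixed $r$, the phase has derivative $\omega(\bar u-\bar u')$ in $t$, and $\xi$ has derivative $y=\omega(x-x')$. Since $\xi_{[1]}=-\omega r$ and $|t|\ge1$,
$$\|y\|\le\|\xi+\omega rx'\|\le2\|\xi\|\,\|x'\|.$$
Bound the integral directly, and also after two integrations by parts in $t$. By (S13), $|E'\{\varphi_Z(w)\varphi_Z(w')\}|$ is at most
$$V(w,w'):=C\,I(|u'|\le L)\min\Big\{1,\frac{\|x'\|^2}{\omega^2(\bar u-\bar u')^2}\Big\}\iint_{1\le|t|,|t'|\le2}e^{-c_1\omega^2\|tx-t'x'\|^2/2}\,dt\,dt'.$$
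The bound is trivial if $|u|>L$ or $|u'|>L$. For all $w$ and $z_0$, we claim that
$$V\le C/\omega,\qquad\int V(w,w')\,P(dw')\le n^{-1/2}(C/\omega)^{p+1}.\tag{S14}$$

The first coordinate of $tx-t'x'$ is $t-t'$, and integrating its Gaussian factor gives $C/\omega$. This proves the first bound. For the second, integrating the minimum against the density of $u'$ gives at most $C\|x'\|/(\omega\sqrt n)$. The product of $\|x'\|$ and the normal density of the last $p-1$ coordinates of $x'$ is at most $(2\pi)^{-(p-1)/2}$. Integrating over those coordinates therefore gives at most $(c_1\omega^2)^{-(p-1)/2}$. The first coordinate supplies the remaining factor $C/\omega$.

On $\mathcal E$, we have $|c_{ij}|\le V_{ij}:=\frac14\sum_{\pm,\pm}V(w_i^\pm,w_j^\pm)$. Now condition only on $\mathcal I$, the outer pairs and one inner pair $i$, and suppose that $|\mathcal I|\le2nq$. The variables $V_{ij}$, $j\in\mathcal I\setminus\{i\}$, are then independent and lie in $[0,C/\omega]$. By (S14) and $\rho_n^{p+1}=n^{-1/2}$, the sum of their means satisfies
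$$\mu\le2nq\cdot q^{-1}n^{-1/2}(C/\omega)^{p+1}=2(C/K_1)^{p+1}.$$
For large $K_1$, we have $2e\mu/\eta\le e^{-(p+1)}$. Chernoff's inequality then bounds the conditional probability that $\sum_jV_{ij}\ge\eta/2$ by
$$(2e\mu/\eta)^{\eta\omega/C}\le\exp\{-\eta K_1(p+1)/(C\rho_n)\}.$$
Since $(p+1)/\rho_n\ge\frac12\log n$, this is at most $n^{-2}$ for large $K_1$. A union bound over $i$ proves (S12).

If the event in (S12) fails, set $\tilde s=s^0$. Otherwise, assign to each $\{i,j\}\subset\mathcal I$ a set $E_{ij}\subset[0,1]$ of measure $(1-\eta)|c_{ij}|/\eta$, so that sets sharing an index are disjoint. This can be done one set at a time, because the measures at each index sum to at most $1/2$.

Draw $U$ uniformly on $[0,1]$. The pairs $\{i,j\}$ with $U\in E_{ij}$ form a matching. Draw inner signs $s'$ uniformly subject to $s_i's_j'=-\operatorname{sgn}(c_{ij})$ on this matching, and set $s_i'=s_i^0$ on outer pairs. These signs are fair, and
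$$E'(s_i's_j')=-(1-\eta)c_{ij}/\eta\qquad(i\ne j).$$
Set $\tilde s=s$ with probability $1-\eta$, and $\tilde s=s'$ otherwise. All conditional means and covariances of $\tilde s$ vanish, so these signs are fair and pairwise independent. ∎

### S5. Proofs of Theorems 2 and 3 and Corollary 1

For Theorem 2, take $\omega=K_1/\rho_n$. For Theorem 3, take $\omega=(2c_1)^{-1/2}/b_n$. In both cases $p^{-1/2}\le\omega=O(n^{1/6})$ for large $n$, so Sections S3 and S4 apply. Let $\mathcal S$ be selected by $\tilde s$. This design matches SRS to the required order, and hence satisfies A3.

For a population variable $a$, put
$$D_a=n^{-1/2}\sum_{i\in\mathcal I}(\tilde s_i-s_i^0)(a_i^+-a_i^-)/2 .$$
With probability tending to one, $D_a=n^{-1/2}(\sum_{\mathcal S}a_i-\sum_{\mathcal S^0}a_i)$. Pairwise independence of each sign vector gives
$$E'D_a^2\le n^{-1}\sum_{i\in\mathcal I}(a_i^+-a_i^-)^2 .$$
The right side is $\tilde O_p(n^{-1/2})$ for bounded $a$, which proves linear equivalence to SRS. It has the same order for the coordinates of $g_0$, also after summing over them. By (S9),
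$$G(0)=G^0(0)+\tilde O_p(n^{-1/4})=-Z+\tilde O_p(n^{-1/4}).\tag{S15}$$

On the event $\{\tilde s=s\}$, Lemmas 2 and 4 give $\hat h=Z-\sigma\delta e_2/\omega+o_p(1/\omega)$. By (S7) and (S15), on this event,
$$R_n=-\sigma\delta e_2/\omega+o_p(1/\omega).$$
This proves Theorem 2 with $c=\delta/(2K_1)$, and Theorem 3(i) with $c_*=\delta\sqrt{2c_1}$.

Next, (S7) and (S15) give
$$G(h_N)_{[2]}=G^0(0)_{[2]}-G_N(0)_{[2]}+o_p(1).$$
The two leading terms are independent of $\sigma$. The first converges in distribution to $N(0,\gamma(1-\gamma))$, and the second is $O_p(\sqrt{n/N})$. This proves Theorem 3(ii).

If $p/\log n\to\infty$, then $\omega^{-2}\asymp p/\log n\to\infty$, while $Z_{[2]}-h_{N[2]}=O_p(1)$. The expansion of $\hat h$ gives the first inequality in Theorem 3(iii). Moreover, with probability tending to one, the hyperplane $\{h:h_{[2]}=h_{N[2]}\}$ is at distance at least $\delta/(2\omega)$ from $h^*$. By Lemma 4, $\|G\|\ge\delta/(8\omega)$ on the whole hyperplane. Lemma 2 now gives
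$$T_n(e_2)\ge c\min(\omega^{-2},n^{2/5})-o_p(1),$$
which proves the second inequality.

The sufficiency in Corollary 1 follows from Theorem 1. If $p\ne o(\log n)$, choose a subsequence along which $p/\log n\to\tau\in(0,\infty]$. Use the designs of Theorem 3 along this subsequence and SRS elsewhere. The argument for Theorem 3(ii) also applies to SRS, so the required central limit theorem holds. Along the subsequence, the standardized estimator has the limit (3.1) if $\tau<\infty$, and it is not tight if $\tau=\infty$. ∎

### S6. Proof of Theorem 4

Put $\beta=n^{1/6}$ and
$$G^\sharp(h)=\sqrt n\,Q\big(X[H_0\{(X^{\mathrm T}h-u)/\beta\}-\gamma]\big).$$
With probability tending to one, $|X_i^{\mathrm T}h|\le L^2\le\beta$ for all $i\in\mathcal S$ and $\|h\|\le L$. Taylor's formula then gives, uniformly in such $h$,
$$\|G^\sharp(h)-G^\sharp(0)-\hat\Gamma h\|\le C\sqrt n\,\beta^{-2}L^5\,Q\{I(|u|\le2\beta)\}=\tilde O_p(n^{-1/6}),$$
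where $\hat\Gamma=\sqrt n\,\beta^{-1}Q\{XX^{\mathrm T}H_0'(u/\beta)\}$. By A2 and (S1), $\hat\Gamma$ has mean $\Gamma+O(n^{-1/3})$, and its entries have variance $O(n^{-2/3})$.

The function $H_0(-t)-I(t<0)$ is odd for $t\ne0$ and is supported on $[-1,1]$. By A2, the mean of $G^\sharp(0)-G(0)$ is therefore $O(n^{-1/6})$. By (S1), its coordinates have variance $O(n^{-1/3})$. Hence
$$\sup_{\|h\|\le L}\|G^\sharp(h)-G(0)-\Gamma h\|=\tilde O_p(n^{-1/6}).$$

The map $G^\sharp$ is the gradient of a smooth convex function. By the last display, it points strictly outward on a sphere of radius $\tilde O_p(n^{-1/6})$ around $-\Gamma^{-1}G(0)$. It thus has a zero inside the sphere and, as in (S4), none outside. The smoothed criterion $l_n$ is nonnegative and vanishes exactly at these zeros. The second relation in (S7) completes the proof. ∎
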